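# A sharp smoothness threshold for degree-independent MINRES convergence on lognormal stochastic Galerkin systems with Kronecker product preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MINRES for the saddle point systems produced by Hermite stochastic Galerkin mixed discretizations of lognormal diffusion in $n=2$ or $3$ space dimensions. We assume deterministic data, quasi-uniform meshes, a zero initial guess and exact arithmetic. The known eigenvalue bounds for the Kronecker product preconditioners of Powell and Ullmann deteriorate with the chaos degree. We prove that for a fixed Matérn field of smoothness $\nu$, the iteration count for each tolerance is nevertheless bounded independently of the degree, the number of random variables and the mesh size, if and only if $\nu\ge n/4$. A simple modification of the preconditioner gives this robustness for every Hölder continuous covariance. Mean-based preconditioning fails even on a fixed mesh: below a positive tolerance its iteration count is unbounded in the degree. Both kinds of behaviour are governed by a moment problem. Our constants depend on the variance and the correlation length.

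**Key words.** saddle point matrices, preconditioning, Kronecker product, stochastic Galerkin method, lognormal random field, moment problem

**AMS subject classifications.** 65F08, 65F10, 65N22, 65N30, 35R60, 44A60

## 1. Introduction

Stochastic Galerkin (SG) mixed approximations of Darcy flow lead to symmetric indefinite matrices

$$\widehat C=\begin{bmatrix}\widehat A& I\otimes B^\top\\ I\otimes B&0\end{bmatrix}.\tag{1.1}$$

They depend on a mesh size $h$, a number $M$ of random variables and a polynomial degree $d$. For lognormal permeability, Powell and Ullmann [12] proposed MINRES with preconditioners of the form

$$\widehat P=\begin{bmatrix}L\otimes X&0\\0&L^{-1}\otimes Y\end{bmatrix},\tag{1.2}$$

where $\operatorname{diag}(X,Y)$ is a deterministic preconditioner of Schur complement or augmented type. The *mean-based* choice is $L=I$. The *Kronecker product* choice, which goes back to [17, 19], fits $L$ to $\widehat A$ in the Frobenius norm.

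For bounded, uniformly positive coefficients, mean-based preconditioning is well understood [5]. In the lognormal experiments of [12] the Kronecker product choice was much better, but the eigenvalue bounds did not explain why, and the authors concluded that neither choice is optimal with respect to $d$. Bespalov, Loghin and Youngnoi [1] likewise remark that Kronecker product iteration counts cannot generally be expected to be independent of the polynomial space. Later approaches to lognormal problems include hierarchical and multilevel splittings [13, 16] and a logarithmic transformation that changes the discrete problem [18]. We know of no published iteration bound for (1.1)–(1.2) that is uniform in $d$.

We analyze the iteration count itself, for right-hand sides that come from deterministic data. The covariance is fixed throughout. There are three results.

1. If the increments of the log-permeability have standard deviation $O(|x-y|^\alpha)$ with $\alpha>n/4$, the Kronecker product preconditioners reduce the residual by a factor $Ck^{-c}$ in $k$ steps, uniformly in $d$, $M$ and $h$. Uniform convergence also holds at $\alpha=n/4$, which covers the exponential covariance in the plane. A modified $L$ works for every $\alpha>0$. The same bounds hold for the energy error of conjugate gradients (Theorem 5.6).
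2. The threshold is exact. For Matérn smoothness $\nu<n/4$, which covers the exponential covariance in three dimensions, the unmodified preconditioners admit no such bound (Theorem 6.3).
3. With $L=I$, fixed $h$ and $M$, and almost everywhere positive variance, the residual stays above a positive constant for at least $c\sqrt d$ steps (Theorem 4.3). For a layered medium on fine meshes it does so for $\exp(c\sqrt d)$ steps (Theorem 4.5).

As $d\to\infty$, MINRES becomes a polynomial approximation problem for the spectral measure of an operator that need not be bounded. For $L=I$ this measure behaves like the lognormal law, Stieltjes' example of an indeterminate moment problem [14]. The Kronecker factor divides the coefficient by its spatial average. The quotient can be large only at a narrow peak, and narrow peaks are sufficiently rare precisely when $\nu\ge n/4$.

The link between moment problems and Krylov methods for a single unbounded operator was developed by Caruso and Michelangeli [3, 4]. Ernst, Mugler, Starkloff and Ullmann [6] showed that indeterminacy can destroy the convergence of generalized chaos expansions. Here the Hermite expansion converges and the obstruction lies in the solver. The new work is to estimate the spectral measures of the preconditioned problem from both sides, and to make the upper bounds uniform over its Galerkin projections.

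### 1.1. Outline

Sections 2 and 3 introduce the model problem and write the preconditioned matrix as the projection of a multiplication operator. Mean-based preconditioners are treated in Section 4 and Kronecker product preconditioners in Section 5. Section 6 shows that the smoothness threshold is sharp.

## 2. Stochastic steady-state diffusion problem

### 2.1. Mixed formulation

Let $D\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz polytope. For deterministic $f\in L^2(D)$ and $g\in H^{1/2}(\partial D)$, consider

$$T^{-1}q+\nabla u=0,\quad \nabla\cdot q=f\quad\text{in }D,\qquad u=g\quad\text{on }\partial D.$$

Let $V_h\times W_h$ be the lowest-order Raviart–Thomas pair on shape-regular, quasi-uniform meshes of simplices or squares. The basis functions $\varphi_i$ of $V_h$ have unit normal component on their faces. The matrix $B$ represents $-\int_Du\,\nabla\cdot q$ and has full row rank. We write $A_0$ and $N$ for the mass matrices of $V_h$ and $W_h$. The load vectors $\mathbf g$ and $\mathbf f$ represent $q\mapsto-\int_{\partial D}g\,q\cdot\mathbf n$ and $u\mapsto-\int_Dfu$, and are not both zero.

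### 2.2. Lognormal diffusion coefficient

Expectation is denoted by $\langle\cdot\rangle$. After scaling the constant mean of $T^{-1}$ to one, we have $T^{-1}=\exp(G-\frac12\langle G^2\rangle)$ with $G$ a centred Gaussian field. Write the first $M$ terms of its Karhunen–Loève expansion as $a(x)\cdot\xi$, where $\xi$ is standard Gaussian in $\mathbb R^M$. The truncated coefficient of [12] is

$$\kappa(x,\xi)=e_{a(x)}(\xi),\qquad e_v(\xi):=\exp\big(v\cdot\xi-\tfrac12|v|^2\big).$$

We assume that, for some $\alpha\in(0,1]$ and uniformly in $M$,

$$|a(x)|\le\sigma,\qquad |a(x)-a(y)|\le\sigma_1|x-y|^\alpha.\tag{2.1}$$

These inequalities follow from the same bounds on the standard deviations of $G(x)$ and $G(x)-G(y)$. A Matérn field of smoothness $\nu$ has spectral density proportional to $(1+\ell_c^2|\cdot|^2)^{-\nu-n/2}$, where $\ell_c$ is the correlation length. It satisfies (2.1) with $\alpha=\nu$ if $\nu<1$, and with every $\alpha<1$ otherwise.

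Let $S_d$, $d\ge1$, be the polynomials of total degree at most $d$ in $\xi$. Let $\psi$ be the vector of orthonormal Hermite polynomials spanning $S_d$. Then in (1.1)

$$\widehat A=\langle\psi\psi^\top\otimes A(\xi)\rangle,\qquad A(\xi)_{ij}=\int_D\kappa\,\varphi_i\cdot\varphi_j .$$

For a weight $w(\xi)>0$ put $\|y\|_w=\langle w|y|^2\rangle^{1/2}$, omitting the subscript if $w=1$. Then $\|y\|_{e_v}=\|U_vy\|$, where $U_vy=y(\cdot+v)$. On $S_d$ we have $U_v=\exp(\partial_v)$, and the directional derivative satisfies $\|\partial_v\|\le|v|\sqrt d$. Hence

$$\|y\|_{e_v}\le e^{|v-v'|\sqrt d}\,\|y\|_{e_{v'}},\qquad y\in S_d.\tag{2.2}$$

The same inequality holds for polynomials with values in a Hilbert space.

## 3. Preconditioned Galerkin equations

### 3.1. The preconditioners

The exact Schur complement and augmented pairs of [12] are, with $\gamma>0$ fixed,

$$X=\operatorname{diag}(A_0),\ \ Y=BX^{-1}B^\top\qquad\text{and}\qquad X=A_0+\gamma^{-1}B^\top N^{-1}B,\ \ Y=\gamma N.\tag{3.1}$$

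More generally, let $X$ and $Y$ be symmetric positive definite. Give $H=V_h\times W_h$ the inner product $(\cdot,\cdot)$ and norm $|\cdot|$ defined by $\operatorname{diag}(X,Y)$. Define $E:H\to L^2(D)^n$ and the self-adjoint operator $J:H\to H$ by

$$E(q,u)=q,\qquad J(q,u)=(X^{-1}B^\top u,\,Y^{-1}Bq).$$

We assume that the deterministic preconditioner is optimal, in the sense that

$$\|E\|,\ \|J\|,\ \|(J+E^*E)^{-1}\|\le C_0\tag{3.2}$$

with $C_0\ge1$ independent of $h$. This holds for the pairs (3.1) and for spectrally equivalent multigrid versions [11, 12].

Every stochastic factor we consider has the form $L=\langle w\psi\psi^\top\rangle$. The mean-based choice is $w=1$. The Kronecker product choice minimizes $\|\widehat A-L\otimes R\|_F$, where $R=\operatorname{diag}(A_0)$ or $R=A_0$. Minimizing entry by entry gives $w=\operatorname{tr}(A(\xi)R)/\operatorname{tr}(R^2)$, that is,

$$w(\xi)=\int_D\kappa(x,\xi)\,\omega(x)\,dx,\tag{3.3}$$

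with $\omega=\sum_{i,j}R_{ij}\varphi_i\cdot\varphi_j/\operatorname{tr}(R^2)$. The eigenvalues of $R$ are comparable to $h^n$, and $\sum_i|\varphi_i(x)|^2$ is comparable to one. Consequently

$$\int_D\omega=1,\qquad c_0\le\omega\le c_0^{-1},$$

with $c_0$ independent of $h$. Any $\omega$ with these properties that does not depend on $M$ or $d$ may be used.

We also introduce the modified weight

$$w(\xi)=\frac12+\frac12\int_De_{\tau a(x)}(\xi)\,\omega(x)\,dx,\qquad\tau>1.\tag{3.4}$$

To compute its factor $L$, one evaluates the Kronecker factor of [12] with the standard deviation multiplied by $\tau$, and averages the result with $I$. The cost is unchanged. For (3.3) we set $\tau=1$. In all cases $w=\int e_v\,d\pi(v)$ for a probability measure $\pi$ on $\{|v|\le\tau\sigma\}$.

### 3.2. Operator form

Let $P_d$ be the orthogonal projection onto $S_d\otimes H$ in the norm $\|\cdot\|_w$, and define

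$$\rho=\kappa/w,\qquad \mathcal C(\xi)=J+E^*\rho E,\qquad \mathcal C_d=P_d\mathcal C|_{S_d\otimes H},\qquad b=(w^{-1}X^{-1}\mathbf g,\;Y^{-1}\mathbf f).$$

Congruence with $\operatorname{diag}(I,L\otimes I)$ turns $\widehat P$ into $L\otimes\operatorname{diag}(X,Y)$, which is the Gram matrix of $\|\cdot\|_w$. It turns $\widehat C$ and the right-hand side into the Galerkin representations of $\mathcal C$ and $b$. So the relative residual after $k$ MINRES steps from a zero initial guess, in the $\widehat P^{-1}$-norm that the method minimizes, is

$$r_k=\min_{\deg p\le k,\ p(0)=1}\frac{\|p(\mathcal C_d)P_db\|_w}{\|P_db\|_w}.\tag{3.5}$$

Unless the data are specified, we scale them so that $|(X^{-1}\mathbf g,Y^{-1}\mathbf f)|=1$. This vector is the projection of $b$ onto the constants, so $\|P_db\|_w\ge1$. We will use the telescoping identity

$$P_d\mathcal C^jb-\mathcal C_d^jP_db=\sum_{i<j}\mathcal C_d^{\,j-1-i}P_d\mathcal C(I-P_d)\mathcal C^ib,\tag{3.6}$$

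in which $\|P_d\mathcal C\|=\|\mathcal CP_d\|$.

### 3.3. Positive definite variants

Two conjugate gradient (CG) methods fit the same framework with $J=0$.

In projected CG [7], one fixes $q_f\in V_h$ with $Bq_f=\mathbf f$ and solves for a divergence-free correction. Then $H=\operatorname{null}(B)$ with the $X$ inner product, and $b=b_0/w-E^*\rho q_f$, where $b_0\in H$ represents $\mathbf g$.

For the primal problem $-\nabla\cdot\kappa\nabla u=f$, the space $H$ is a finite element subspace of $H_0^1(D)$, $E=\nabla$, and $b=b_0/w$, where $b_0$ represents $f$.

In both cases we assume (3.2) and scale the data so that $|b_0|+\|q_f\|_{L^2}\le1$, with $q_f=0$ for the primal problem.

**Lemma 3.1.** *Let $\varrho$ be a bounded, positive definite, self-adjoint operator on $L^2(D)^n$ with bounded inverse. Then $R=(J+E^*\varrho E)^{-1}$ exists, $\varrho^{1/2}ERE^*\varrho^{1/2}$ is an orthogonal projection, and*

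$$\|R\|\le C(1+\|\varrho\|)^2(1+\|\varrho^{-1}\|)$$

*with $C=C(C_0)$. The same holds when all spaces are tensored with $S_d$.*

*Proof.* Let $Z_h=\operatorname{null}(B)\times\{0\}$ in the saddle point case and $Z_h=H$ otherwise. If $(J+E^*\varrho E)y=E^*F$, then $Ey\in EZ_h$ and $\varrho Ey-F\perp EZ_h$. Thus $\varrho^{1/2}Ey$ is the orthogonal projection of $\varrho^{-1/2}F$ onto $\varrho^{1/2}EZ_h$. For $F=0$ this gives $Ey=0$, and then $y=0$ by (3.2). The first two claims follow, and so does $\|ERE^*\|\le\|\varrho^{-1}\|$.

With $R_1=(J+E^*E)^{-1}$ and $V=E^*(\varrho-I)E$, the identity $R=R_1-R_1VR_1+R_1VRVR_1$ gives the bound. ∎

By (2.2), the spectrum of $\varrho=P_d\rho P_d$ on $S_d\otimes L^2(D)^n$ lies in $[e^{-C\sqrt d},e^{C\sqrt d}]$. Therefore

$$\|\mathcal C_d\|\,\|\mathcal C_d^{-1}\|\le Ce^{C\sqrt d}\tag{3.7}$$

uniformly in $h$ and $M$.

## 4. Mean-based preconditioners

In this section $w=1$, so $b$ does not depend on $\xi$. We begin with the classical estimate behind Krein's indeterminacy criterion; see [9, 14].

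**Lemma 4.1.** *For $\lambda_0\ge2$ and every polynomial $p$,*

$$\log\max_{|z|\le1}|p(z)|\le C(\lambda_0)\int_{\lambda_0}^\infty\log^+|p(\lambda)|\,\lambda^{-3/2}\,d\lambda.$$

*Proof.* Let $t\in[\lambda_0,\lambda_0+1]$. On $\mathbb C\setminus[t,\infty)$ the function $\log|p|$ is subharmonic and of logarithmic growth, so it is bounded by the Poisson integral of $\log^+|p|$. For $|z|\le1$, the map $z\mapsto\sqrt{z-t}$ shows that harmonic measure has density at most $C\lambda^{-1}(\lambda-t)^{-1/2}$. Now average over $t$. ∎

### 4.1. Stagnation on a fixed mesh

Here $h$, $M$, $X$, $Y$ and the data are arbitrary but fixed, and constants may depend on them.

**Lemma 4.2.** *Suppose $a(x)\ne0$ almost everywhere. There is $c>0$ such that $\|p(\mathcal C)b\|\ge c\max_{|z|\le1}|p(z)|$ for all polynomials $p$.*

*Proof.* Put $y=b$ if $Eb\neq0$, and $y=Jb=\mathcal C(\xi)b$ otherwise. Since $B$ has full row rank, $Ey\ne0$. Choose a unit vector $v\in\mathbb R^M$ such that $a\cdot v\ge c_1>0$ on a subset of $\{Ey\ne0\}$ of positive measure. Fix $\xi'\perp v$ and write $\mathcal C_t=\mathcal C(\xi'+tv)$. Then

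$$(\mathcal C_ty,y)\ge ce^{c_1t}-C,\qquad t\ge0.\tag{4.1}$$

Let $m$ be the largest dimension, over real $t$, of the Krylov space generated by $\mathcal C_t$ and $b$. Put

$$\Delta(t)=\det\big[(\mathcal C_t^{i+j}b,b)\big]_{0\le i,j<m}.$$

This function is entire and not identically zero, and $e^{-Ct}\Delta(t)$ is bounded in the first quadrant. The boundary values of a nonzero bounded analytic function are log-integrable for harmonic measure [9]. Hence

$$\int_1^\infty t^{-3}\log^-\Delta(t)\,dt<\infty.\tag{4.2}$$

By Rellich's theorem [8], the eigenvalues and orthonormal eigenvectors of $\mathcal C_t$ can be chosen analytic in $t\in\mathbb R$. Except at isolated $t$, the spectral measure of $b$ therefore has $m$ atoms, located on analytic branches $\lambda_i(t)$. Their masses $\pi_i(t)\le1$ satisfy

$$\Delta=\prod_i\pi_i\prod_{i<j}(\lambda_i-\lambda_j)^2,$$

so $\pi_i(t)\ge ce^{-Ct}\Delta(t)$ for $t\ge0$.

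Let $\Lambda=\max_i\lambda_i$. Since $y$ lies in the Krylov space, (4.1) gives $t_0\ge1$ such that $\Lambda(t)\ge\max(2,ce^{c_1t})$ for $t\ge t_0$. From $|\partial_t\kappa|\le\sigma\kappa$ we get $|\Lambda'|\le\sigma(\Lambda+\|J\|)$ almost everywhere. Thus $|\Lambda'|\Lambda^{-3/2}\le Ce^{-c_1t/2}$ for $t\ge t_0$.

For $p\ne0$, the function $F(t)=|p(\mathcal C_t)b|^2e^{-t^2/2}$ is not identically zero. Scale $p$ so that $\int_{\mathbb R}F=1$. The bound on the masses gives

$$2\log^+|p(\Lambda(t))|\le F(t)+C(1+t^2)+\log^-\Delta(t).$$

The range of $\Lambda$ on $[t_0,\infty)$ contains $[\Lambda(t_0),\infty)$. By (4.2),

$$\int_{\Lambda(t_0)}^\infty\log^+|p(\lambda)|\,\lambda^{-3/2}d\lambda\le C\int_{t_0}^\infty\log^+|p(\Lambda(t))|\,e^{-c_1t/2}dt\le C.$$

Lemma 4.1 and homogeneity now give $\int F\ge c(\xi')\max_{|z|\le1}|p|^2$ for all $p$. The best constant $c(\xi')$ is positive, and it is measurable as an infimum of continuous functions. Integrating over $\xi'$ finishes the proof. ∎

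**Theorem 4.3.** *Let $L=I$, fix $h$, $M$, $X$, $Y$ and the data, and suppose $a(x)\neq0$ almost everywhere. There are $\varepsilon_*>0$ and $d_0$ such that*

$$r_k\ge\varepsilon_*\qquad\text{for all } d\ge d_0 \text{ and } k\le\sqrt d/(5\sigma).$$

*Proof.* Since $e_v^2=e^{|v|^2}e_{2v}$, inequality (2.2) gives $\|\mathcal CP_d\|\le Ce^{2\sigma\sqrt d}$. On a fixed mesh, $\mathcal C^ib$ is the integral of $e^{v\cdot\xi}$ against an $H$-valued measure on $\{|v|\le i\sigma\}$ of total variation at most $C^i$. Moreover,

$$\|(I-P_d)e^{v\cdot\xi}\|^2=e^{|v|^2}\sum_{l>d}\frac{|v|^{2l}}{l!}\le4^{-d}e^{5|v|^2}.$$

For $j\le k\le\sqrt d/(5\sigma)$, identity (3.6) therefore yields

$$\|\mathcal C^jb-\mathcal C_d^jb\|\le C^{k}\,2^{-d}\exp\big(2k\sigma\sqrt d+\tfrac52k^2\sigma^2\big)\le C^{\sqrt d}(\sqrt e/2)^d.$$

By Lemma 4.2 and Cauchy's estimate, every coefficient of $p$ has modulus at most $c^{-1}\|p(\mathcal C)b\|$. Hence, as $d\to\infty$,

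$$\|p(\mathcal C_d)b\|\ge(1-o(1))\|p(\mathcal C)b\|\ge(1-o(1))\,c$$

uniformly over the polynomials in (3.5). ∎

**Remark 4.4.** Both proofs apply to the scalar model $H=\mathbb R$, $M=1$, $\mathcal C=e_s$, $b=1$, with $\sigma=s>0$. There the Hankel determinants are of Vandermonde type and give the classical value

$$\min_{\deg p\le k,\ p(0)=1}\langle p(e_s)^2\rangle=\prod_{j=1}^k\big(1-e^{-js^2}\big).$$

For $s=1$, the unprojected iteration never reduces the relative residual below $0.7$.

### 4.2. An exponential lower bound

For fixed $h$ and $M$ the system has dimension polynomial in $d$, which limits the iteration count. On fine meshes stagnation can last much longer.

**Theorem 4.5.** *Let $D=(0,1)^2$, $M=1$, $a(x)=\sigma x_2$, $f=0$ and $g=-x_1$. Use square elements of side $h$, the augmented pair in (3.1), and $L=I$. There are $\varepsilon_*>0$ and $d_0$ such that $r_k\ge\varepsilon_*$ whenever $d\ge d_0$, $h\le h_0(d)$ and $k\le e^{\sigma\sqrt d/4}$.*

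*Proof.* Let $z_j\in V_h$ equal $(1,0)$ on the $j$th row of elements and zero elsewhere. Then $Bz_j=0$, $Xz_j=A_0z_j$ and $A(\xi)z_j=\kappa_j(\xi)A_0z_j$, where $\kappa_j$ is the row average of $\kappa$. So the vectors $(z_j,0)$ are orthogonal eigenvectors of $\mathcal C(\xi)$. Each has squared norm $h$ and inner product $h$ with $b$. Also $|b|\le C$, by the trace theorem in $H(\operatorname{div})$. It follows that

$$\|p(\mathcal C_d)b\|^2\ge\sum_jh\,\|p(P_d\kappa_jP_d)1\|^2.$$

For fixed $d$ and $k$, the quadratic form on the right converges as $h\to0$ to $\sigma^{-1}\mathcal I(p)$, where

$$\mathcal I(p)=\int_0^\sigma\|p(W_s)1\|^2ds,\qquad W_s=U_s^\top U_s\ \text{ on }S_d.$$

The estimates below show that $\mathcal I$ is positive definite, so the constrained minima converge too. It suffices to bound $\mathcal I(p)$ below independently of $d$, and we may assume $\mathcal I(p)\le1$.

In the Hermite basis, $U_s$ is upper triangular with

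$$[U_s]_{ij}=\frac{s^{j-i}}{(j-i)!}\sqrt{j!/i!}.$$

Let $\Lambda(s)=\|W_s\|$ and $R=e^{\sigma\sqrt d}$. We have $\Lambda(0)=1$, and $|(\log\Lambda)'|\le2\sqrt d$ by (2.2). The entry with $j=d$ and $j-i=\lfloor\sigma\sqrt d\rfloor$ shows, by Stirling's formula, that $\Lambda(\sigma)\ge R^{2-o(1)}$. For large $d$, then, $\Lambda([\sigma/2,\sigma])$ contains $[R,R^{3/2}]$.

For $s\in[\sigma/2,\sigma]$, let $v\ge0$ be a unit Perron vector of $W_s$. Pick $j$ with $v_j\ge(d+1)^{-1/2}$. For $i\le i'$ we have $\Lambda v_i\ge[U_s]_{ii'}v_{i'}$. Descend from $j$ to $0$ in at most $m=\lceil\sqrt d\rceil$ steps, each of length at most $m$. This gives

$$v_0\ge\Lambda^{-m}(s/m)^j\sqrt{j!}\;v_j\ge\Lambda^{-m}e^{-m^2/(2s^2)}v_j\ge e^{-Cd}.$$

Since $\|p(W_s)1\|\ge v_0|p(\Lambda(s))|$, we obtain $\int_R^{R^{3/2}}p^2\le e^{Cd}$. A Legendre expansion gives $|p|\le(k+1)e^{Cd}$ on this interval. On $\{|z|\le R\}$, the Green function of the complement of the interval, with pole at infinity, is at most $CR^{-1/4}$. As $k\le R^{1/4}$, the Bernstein–Walsh inequality yields $|p(z)|\le e^{C_1d}$ for $|z|\le R$.

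Let $\tilde p$ be the Taylor polynomial of $p$ of degree $\lceil4C_1\sqrt d/\sigma\rceil$. Cauchy's estimate gives $|p-\tilde p|\le2e^{-C_1d}$ on $\{|z|\le R^{1/2}\}$. For $0<s\le\min(\sigma/4,\sigma/(25C_1))$ and large $d$, we have $\|W_s\|\le R^{1/2}$ and $\deg\tilde p\le\sqrt d/(5s)$. For each such $s$, the scalar case of Theorem 4.3 bounds $\|\tilde p(W_s)1\|$ away from zero as $d\to\infty$, uniformly in $p$. Fatou's lemma completes the proof. ∎

## 5. Kronecker product preconditioners

Now let $w$ be given by (3.3) or (3.4), and assume

$$\beta:=2\alpha\tau/n\ge\tfrac12.$$

In this section, constants depend only on $D$, $\sigma$, $\sigma_1$, $\alpha$, $\tau$, $c_0$ and $C_0$. The results include the variants of Section 3.3.

### 5.1. The preconditioned coefficient

Put $K=1+\sup_x\rho$ and $\Gamma=\exp(\sup_x|a(x)\cdot\xi|)$. Then $w^{\pm1}$ and $\rho^{\pm1}$ are bounded by $C\Gamma^C$.

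**Lemma 5.1.** *For $j\ge1$ and $\lambda>0$,*

$$\langle\Gamma^j\rangle\le e^{Cj^2},\qquad\operatorname{Prob}(K>\lambda)\le Ce^{-c\lambda^\beta},\qquad\langle K^j\rangle\le(Cj)^{j/\beta}.$$

*Proof.* We use Dudley's entropy bound and the Gaussian concentration inequality [2]. By (2.1), $\log\Gamma$ has bounded mean and is $\sigma$-Lipschitz in $\xi$. This gives the first estimate.

Let $O_r=\sup_{|x-y|\le r}|(a(x)-a(y))\cdot\xi|$. It has mean at most $Cr^\alpha\sqrt{\log(2/r)}$ and is $\sigma_1r^\alpha$-Lipschitz. So for small $r$,

$$\operatorname{Prob}(O_r>1)\le\exp(-cr^{-2\alpha}).$$

Suppose $O_r\le1$, and let $\kappa_*=\sup_x\kappa$. Integration over a ball around a maximum point gives $\int_De_{\tau a}\,\omega\ge cr^n\kappa_*^\tau$. Thus $\rho\le Cr^{-n}$ for the weight (3.3). For the weight (3.4),

$$\rho\le\frac{2\kappa_*}{1+cr^n\kappa_*^\tau}\le Cr^{-n/\tau}.$$

Taking $r=(C/\lambda)^{\tau/n}$ proves the tail estimate, and the moment bound follows from it. ∎

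**Lemma 5.2.** $\|\mathcal CP_d\|\le Cd^{1/\beta}\le Cd^2$.

*Proof.* For $y\in S_d\otimes H$, hypercontractivity [2] and (2.2) give

$$\langle|y|^4\rangle^{1/4}\le3^{d/2}\|y\|\le C^d\|y\|_w.$$

Therefore, by Lemma 5.1,

$$\|Ky\|_w\le\lambda\|y\|_w+\langle w^2K^4\mathbf 1_{K>\lambda}\rangle^{1/4}\langle|y|^4\rangle^{1/4}\le\big(\lambda+C^de^{-c\lambda^\beta}\big)\|y\|_w.$$

Take $\lambda=Cd^{1/\beta}$ and use $\|\mathcal C(\xi)\|\le CK$. ∎

### 5.2. Polynomial approximation of Krylov vectors

To avoid any dependence on $M$, we measure derivatives as follows. For a smooth operator-valued function $F(\xi)$, let

$$\|D^mF\|^2=\sup_{|y|=1}\sum_{i_1,\dots,i_m}|\partial_{i_1}\cdots\partial_{i_m}F\,y|^2,\qquad [F](\xi)=\sum_{m\ge0}\frac{t_*^m}{m!}\|D^mF(\xi)\|.$$

Here $t_*\in(0,1]$ is fixed so that $e^{\tau\sigma t_*}\le6/5$, and vectors are regarded as operators on $\mathbb R$. The Leibniz rule gives $[F_1F_2]\le[F_1][F_2]$.

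**Lemma 5.3.** $[\mathcal C]\le CK$ *and* $[b]+[\mathcal C^{-1}]\le C\Gamma^C$.

*Proof.* Evaluate all brackets at a point $\xi_0$, and regard functions of $x$ as multiplication operators. Both $[\kappa/\kappa(\xi_0)-1]$ and $[w/w(\xi_0)-1]$ are at most $e^{\tau\sigma t_*}-1\le1/5$. A geometric series gives $[w(\xi_0)/w-1]\le1/4$. Hence $\Delta=\rho/\rho(\xi_0)-1$ satisfies $[\Delta]\le1/2$. The bounds for $\mathcal C$ and $b$ follow.

Let $R=\mathcal C(\xi_0)^{-1}$, $E_0=\rho(\xi_0)^{1/2}E$ and $\Pi=E_0RE_0^*$. Near $\xi_0$,

$$\mathcal C^{-1}=R-RE_0^*\Delta(I+\Pi\Delta)^{-1}E_0R.$$

Lemma 3.1 gives $\|\Pi\|\le1$, and so $[\mathcal C^{-1}]\le\|R\|+\|R\|^2\|E_0\|^2\le C\Gamma^C$. ∎

The next proof uses a de la Vallée Poussin mean that works for all the shifted Gaussians in $w$ at once.

**Lemma 5.4.** *For smooth $y:\mathbb R^M\to H$, we have $\|(I-P_d)y\|_w\le Ce^{-c\sqrt d}\,\|[y]\|_w$.*

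*Proof.* Let $Z$ be binomial with $d_1=\lceil d/2\rceil$ trials and success probability $1/2$. For $l\in\mathbb Z$ put $\chi(l)=\operatorname{Prob}(\lfloor d/2\rfloor+Z\ge l)$. Let $\mathcal N$ multiply the $l$th Hermite chaos by $l$, and set $Q=\chi(\mathcal N)$. Then $Q$ maps into $S_d\otimes H$ and fixes polynomials of degree at most $d/2$.

Write $\nabla$ for the backward difference in $l$. Fourier inversion gives, for $m\ge1$,

$$\|\nabla^m\chi\|_\infty\le\sup_{0\le t\le\pi/2}(2\sin t)^{m-1}\cos^{d_1}t\le2^{m-1}\min(1,m/d_1)^{\frac{m-1}2}\le\Big(\frac{12m}{d+m}\Big)^{\frac{m-1}2}.$$

Also $\nabla^m\chi(l)=0$ for $l>d+m$. Since $\partial_v$ lowers the chaos order by one, expanding the exponentials gives, on polynomials,

$$U_vQU_{-v}=\sum_{m\ge0}\frac{\partial_v^m}{m!}(\nabla^m\chi)(\mathcal N).$$

For $m\ge1$ the $m$th term has norm at most $\sqrt{d+m}\,(|v|\sqrt{12m})^m/m!$. Thus $Q$ has norm at most $C\sqrt d$ in $\|\cdot\|_{e_v}$ for every $|v|\le\tau\sigma$. The bound extends beyond polynomials by density, because each Hermite coefficient is a continuous functional in this norm.

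On the $l$th chaos, $\langle\|D^my\|^2\rangle=l(l-1)\cdots(l-m+1)\|y\|^2$. After translating by $v$, it follows for $m\le d/4$ that $y$ lies within

$$(4/d)^{m/2}(m/t_*)^m\,\|[y]\|_{e_v}$$

of the polynomials of degree at most $d/2$. For $m=\lfloor t_*\sqrt d/6\rfloor$ we conclude that $\|y-Qy\|_{e_v}\le C\sqrt d\,3^{-m}\|[y]\|_{e_v}$. Square this and integrate against $\pi$. ∎

Lemmas 5.1, 5.3 and 5.4, with the Cauchy–Schwarz inequality, give

$$\|\mathcal C^jb\|_w+e^{c\sqrt d}\|(I-P_d)\mathcal C^jb\|_w\le\begin{cases}C\,(C(j+1))^{j/\beta},&j\ge0,\\ e^{C_1j^2},&j\le-1.\end{cases}\tag{5.1}$$

Inserting this and Lemma 5.2 into (3.6), we obtain

$$\|\mathcal C_d^jP_db-P_d\mathcal C^jb\|_w\le(Cdj)^{Cj}e^{-c\sqrt d},\qquad j\ge1.\tag{5.2}$$

### 5.3. Convergence

Set $\iota=0$ for MINRES and $\iota=1$ for CG. Let $\mu$ and $\mu_d$ be $|\lambda|^{-\iota}$ times the spectral measures of $(\mathcal C,b)$ and $(\mathcal C_d,P_db)$, respectively. Define

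$$\eta_k^2=\min_{\deg p\le k,\ p(0)=1}\int p^2\,d\mu_d.$$

For MINRES, $r_k\le\eta_k$. For CG, $\eta_k$ is the energy norm of the algebraic error after $k$ steps.

Both measures are supported in $[-C_0,\infty)$, and $\mu_d(\mathbb R)\le\mu(\mathbb R)\le C$. For CG, the first of these inequalities says that Galerkin projection does not increase the energy norm.

**Lemma 5.5.** *For $0<\delta<1$,*

$$\mu([-\delta,\delta])\le Ce^{-c\log^2\delta},\qquad\mu_d([-\delta,\delta])\le C\big(e^{-c\log^2\delta}+e^{-c\sqrt d}\big).$$

*Proof.* We may assume $\delta$ is so small that $j=\lfloor\log(1/\delta)/(8C_1)\rfloor\ge1$. Put $y_i=\mathcal C^{-i}b$. Since $b=\mathcal C^jy_j$, estimate (5.1) gives

$$\mu([-\delta,\delta])^{1/2}\le\delta^{j-1/2}e^{C_1j^2}\le\delta^{3j/8}.$$

This is the first bound.

Next let $z_i=P_d\mathcal C(I-P_d)y_{i+1}$, so that $P_dy_i=\mathcal C_dP_dy_{i+1}+z_i$. Iterating,

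$$P_db=\mathcal C_d^jP_dy_j+\sum_{i<j}\mathcal C_d^iz_i.$$

Consequently

$$\mu_d([-\delta,\delta])^{1/2}\le\delta^{3j/8}+\big\||\mathcal C_d|^{-\iota/2}z_0\big\|_w+\sum_{1\le i<j}\delta^{i-1/2}\|z_i\|_w.$$

By Lemma 5.2 and (5.1), $\|z_i\|_w\le Ce^{-c\sqrt d}e^{C_1(i+1)^2}$. For $1\le i<j$ we have $e^{C_1(i+1)^2}\le\delta^{-i/2}$, so the sum is at most $Ce^{-c\sqrt d}$. The same bound holds for the middle term if $\iota=0$. If $\iota=1$, the Cauchy–Schwarz inequality in the energy inner product gives

$$\|\mathcal C_d^{-1/2}z_0\|_w^2\le\|\mathcal C^{1/2}(I-P_d)y_1\|_w^2\le\|(I-P_d)y_1\|_w\big(\|b\|_w+Cd^2\|y_1\|_w\big)\le Ce^{-c\sqrt d}.\qquad∎$$

**Theorem 5.6.** *Assume (2.1) and (3.2). Let $L$ be defined by (3.3), with $\tau=1$, or by (3.4). The following statements hold uniformly in $d$, $M$, $h$ and the normalized deterministic data.*

*(a) If $\alpha\tau>n/4$, then for all $k\ge1$*

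$$\eta_k\le C\big(e^{-c\log^2k}+e^{-c\sqrt d}\big)\qquad\text{and}\qquad\eta_k\le Ck^{-c}.$$

*(b) If $\alpha\tau=n/4$, then $\eta_k\to0$ as $k\to\infty$.*

*Proof.* (a) Here $\beta>1/2$, and we may assume $k$ is large. Define the entire function

$$\Phi(\lambda)=\frac{\sin^2t}{t^2},\qquad t^2=1+\lambda/C_0.$$

The function $\sin^2t/t^2$ decreases strictly on $[0,\pi]$, has nonzero derivative at $t=1$, and is at most $\pi^{-2}$ for $t\geq\pi$. Hence

$$c\min(|\lambda|,1)\le|\Phi(\lambda)-\Phi(0)|\le1,\qquad\lambda\ge-C_0.$$

Fix $s\in(0,1/4]$ with $2s+1/\beta<2$. For an integer $l\le k$ to be chosen, put

$$m=\lfloor l^s\rfloor,\qquad\delta=m^{-1/4},\qquad F=\big(1-(\Phi-\Phi(0))^2\big)^m.$$

Then $F(0)=1$. On $[-C_0,\infty)$ we have $0\le F\le1$, and $F\le e^{-c\sqrt m}$ outside $[-\delta,\delta]$. Also $|F(z)|\le\exp(Cm\sqrt{|z|})$ for $|z|\ge1$. Cauchy's estimate on circles of radius $1$ and $(j/m)^2$ bounds the Taylor coefficients:

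$$|F_j|\le e^{Cm}\quad(j\ge0),\qquad|F_j|\le(Cm/j)^{2j}\quad(j\ge m).\tag{5.3}$$

Let $p$ be the Taylor polynomial of $F$ of degree $l$. For large $l$ we have $|p|\le2$ on $[-\delta,\delta]$, so

$$\eta_k^2\le4\mu_d([-\delta,\delta])+\delta^{-1}\big\|(p\mathbf 1_{|\lambda|>\delta})(\mathcal C_d)P_db\big\|_w^2.\tag{5.4}$$

*If $d<k^{1/4}$, take $l=k$.* By Lemma 5.2, $\|\mathcal C_d\|\le C\sqrt k$. On the spectrum of $\mathcal C_d$, (5.3) gives

$$|F-p|\le\sum_{j>k}(Ck/j^2)^j\le2^{-k}.$$

The norm in (5.4) is therefore at most $C(e^{-c\sqrt m}+2^{-k})$.

*If $d\ge k^{1/4}$, take $l=\lfloor k^{1/12}\rfloor\le d^{1/3}$.* By (5.1), (5.3) and the choice of $s$,

$$\|(F-p)(\mathcal C)b\|_w\le\sum_{j>l}(Cm/j)^{2j}(Cj)^{j/\beta}\le2^{-l}.$$

Furthermore $\|F(\mathcal C)b\|_w^2\le\mu([-\delta,\delta])+Ce^{-c\sqrt m}$. Finally, (5.2) and (5.3) give

$$\|p(\mathcal C_d)P_db-P_dp(\mathcal C)b\|_w\le(Cd)^{Cl}e^{-c\sqrt d}\le Ce^{-ck^{1/8}}.$$

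In both cases $m$ and $1/\delta$ are comparable to fixed positive powers of $k$. Lemma 5.5 and (5.4) now give the first estimate in (a).

For the second estimate, choose $c_2>0$ so small that the right side of (3.7) is at most $Ck^{1/4}$ when $\sqrt d\le c_2\log k$. For such $d$, the polynomial $(1-\lambda^2/\|\mathcal C_d\|^2)^{\lfloor k/2\rfloor}$ gives $\eta_k\le Ce^{-c\sqrt k}$. For all other $d$, the first estimate gives $\eta_k\le Ck^{-c}$.

(b) Suppose instead that $\eta_{k_i}\ge\varepsilon>0$ for a sequence of problems with $k_i\to\infty$. By (3.7), their degrees $d_i$ tend to infinity.

By (5.1) with $\beta=1/2$, the unprojected measures satisfy $\int e^{c\sqrt{|\lambda|}}d\mu^{(i)}\le C$. A subsequence therefore converges weakly, and in every moment, to a measure $\mu^\infty$ obeying the same bound. Lemma 5.5 shows that $\mu^\infty(\{0\})=0$.

Add a unit point mass at $0$ to $\mu^\infty$. The substitution $\lambda=t^2-C_0$ lifts the resulting measure to an even measure in $t$ with an exponential moment. Polynomials in $t$ are dense in the $L^2$ space of such a measure. Taking even parts shows that polynomials in $\lambda$ are dense for the original measure. By approximating the indicator of $\{0\}$, we find $p$ with $p(0)=1$ and $\int p^2d\mu^\infty<\varepsilon^2$.

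By (5.1) and (5.2), each moment of $\mu^{(i)}_{d_i}$ of positive order differs by $o(1)$ from that of $\mu^{(i)}$. Its total mass is no larger. Hence $\limsup_i\int p^2d\mu^{(i)}_{d_i}<\varepsilon^2$, which is a contradiction. ∎

**Corollary 5.7.** *Under the assumptions of Theorem 5.6(a), MINRES reaches a relative residual $\varepsilon\le1/2$ in at most $C\varepsilon^{-C}$ steps, for all $d$, $M$ and $h$. If $d\ge C\log^2(1/\varepsilon)$, then $\exp(C\sqrt{\log(1/\varepsilon)})$ steps suffice.*

**Remark 5.8.** The corollary applies to the example of Theorem 4.5, where it replaces $e^{\sigma\sqrt d/4}$ iterations by a bounded number. The preconditioned spectrum still approaches zero in that example. For the top row of elements and $h\le1/2$, we have $\kappa_j/w\to0$ as $\xi\to-\infty$. So the smallest eigenvalue of $\mathcal C_d$ on $S_d\otimes(z_j,0)$ tends to zero as $d\to\infty$. Theorem 5.6 therefore cannot be deduced from spectral inclusion bounds.

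## 6. Rough coefficients

In this section $G$ is a Matérn field with positive variance and $\nu<n/4$. We fix $g=0$ and $f\ne0$, one of the pairs (3.1), and the weight (3.3). Then $b=(0,Y^{-1}\mathbf f)$ is deterministic, and $|b|\le C$. For the Schur complement pair this bound follows from inf-sup stability.

We will bound the spectral density from below by varying the height of a narrow peak in the coefficient. The tool is a form of spectral averaging, an idea from the theory of random operators [15].

**Lemma 6.1.** *Let $\mathcal C$ and $V$ be self-adjoint on $H$, and let $y\in H$. For $\lambda>\|\mathcal C\|$ put*

$$Z=\lambda-\mathcal C,\qquad S=Z^{-1/2}VZ^{-1/2},\qquad\tilde y=Z^{-1/2}y.$$

*On $(\|\mathcal C\|,\infty)$, the measure $\int_0^{1/2}(\mathbf 1_{(\cdot)}(\mathcal C+\theta V)y,y)\,d\theta$ has density $(S^{-1}\mathbf 1_{(2,\infty)}(S)\tilde y,\tilde y)$.*

*Proof.* Take analytic orthonormal eigenpairs $(\lambda_i(\theta),v_i(\theta))$ of $\mathcal C+\theta V$. At a crossing $\lambda_i(\theta)=\lambda$ we have $Zv_i=\theta Vv_i$, and

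$$\lambda_i'=(Vv_i,v_i)=|Z^{1/2}v_i|^2/\theta>0.$$

If two branches cross at the same $\theta$, differentiating the eigenvalue equation gives $(Vv_i,v_j)=0$. So the vectors $Z^{1/2}v_i$, taken over all crossings with $\theta<1/2$, form an orthogonal eigenbasis of $S$ for its eigenvalues $1/\theta>2$. Each crossing contributes

$$\frac{(y,v_i)^2}{\lambda_i'}=\theta\,\frac{(\tilde y,Z^{1/2}v_i)^2}{|Z^{1/2}v_i|^2}$$

to the density. Summing gives the formula. ∎

Let $\mu_h=\langle w\,(\mathbf 1_{(\cdot)}(\mathcal C)b,b)\rangle$ be the spectral measure for the untruncated coefficient $\kappa=T^{-1}$.

**Lemma 6.2.** *There are $\beta'\in(0,1/2)$, $\lambda_0\ge2$ and $c>0$ such that, for all small $h$,*

$$d\mu_h\ge\exp(-\lambda^{\beta'})\,d\lambda\qquad\text{on }[\lambda_0,ch^{-n}].$$

*Proof. Step 1: location of the peak.* Write $y=\mathcal Cb=Jb=(q_0,0)$. For small $h$,

$$\|q_0\|_{H(\operatorname{div})}\le C,\qquad\int_Df\,\nabla\cdot q_0\ge c.$$

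Indeed, for the Schur complement pair, $\nabla\cdot q_0$ is the $L^2$ projection $f_h$ of $f$ onto $W_h$. For the augmented pair, (3.2) gives

$$\gamma^{-1}\int_D f\,\nabla\cdot q_0=|Jb|^2\ge c|b|^2=c\gamma^{-1}\|f_h\|_{L^2}^2.$$

Approximate $f$ in $L^2$ and integrate by parts. We obtain $\zeta\in C_c^\infty(D)$, independent of $h$, with $|\int q_0\cdot\nabla\zeta|\ge c$.

Choose an integer $m$ and a number $\beta'$ with $2\nu/n+8/m<\beta'<1/2$. Let $\chi\ge0$ be smooth, even and supported in the unit ball, with $\int\chi^m=1$. Put $\phi_r=r^{-n}\chi^m(\cdot/r)$. For small $r$,

$$\int_{\operatorname{supp}\zeta}|\phi_r*q_0|^2\ge c,\qquad\int_{\operatorname{supp}\zeta}\big(1+\phi_r*|q_0|^2\big)\le C.$$

So there is $x_0\in\operatorname{supp}\zeta$ for which $\phi=\phi_r(\cdot-x_0)$ satisfies

$$\Big|\int\phi\,q_0\Big|^2\ge cQ,\qquad Q:=1+\int\phi|q_0|^2.\tag{6.1}$$

Let $\mathbf e$ be the unit vector in the direction of $\int\phi q_0$. Take a smooth divergence-free field, bounded by $C$, that equals $\mathbf e$ for $|x-x_0|\le2r$ and vanishes for $|x-x_0|\ge3r$. For $h\le r$, its Raviart–Thomas interpolant $z$ is divergence-free and equals $\mathbf e$ on $\operatorname{supp}\phi$. For both pairs in (3.1), $|(z,0)|\le Cr^{n/2}$.

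*Step 2: spectral averaging.* Work on an event $\Omega_0$ of probability at least $3/4$ on which $\|G\|_{C^{\nu/2}(\overline D)}\le C$. Put

$$w_\phi=\int\kappa\phi\,\omega,\qquad\rho_\phi=\kappa\phi/w_\phi,\qquad V=E^*(\rho_\phi-\rho)E.$$

On $\Omega_0$, both $w$ and $w_\phi$ are comparable to one, $\|\mathcal C\|\le C$, and $-C\le V\le Cr^{-n}$. Also $\rho_\phi=c_1\phi\,(1+O(r^{\nu/2}))$ with $c_1$ comparable to one. By (6.1),

$$(Vy,(z,0))\ge c\sqrt Q-Cr^{\nu/2}\sqrt Q-Cr^{n/2}.$$

Hence $|Vy|^2\ge cr^{-n}Q$ for small $r$.

Let $\lambda\in[\Lambda,2\Lambda]$ and choose $r^{-n}=\Theta\Lambda$. Here $\Theta$ is a large constant to be fixed, and $\Lambda$ is sufficiently large depending on $\Theta$. In the notation of Lemma 6.1, the vector $y'=\lambda Z^{-1}y$ satisfies $|y'-y|\le C/\Lambda$, so $|V(y'-y)|\le C\Theta$. With constants independent of $\Theta$, we get

$$\lambda^2|S\tilde y|^2=|Z^{-1/2}Vy'|^2\ge c\Theta Q,\qquad\lambda^2(S\tilde y,\tilde y)=(Vy',y')\le CQ.$$

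Moreover $S\ge-\epsilon$ with $\epsilon=C/\Lambda$, and $\lambda^2\epsilon|\tilde y|^2\le C$. Fix $\Theta$ so large that

$$\lambda^2\big((S+\epsilon)(S-2)\tilde y,\tilde y\big)\ge(c\Theta-C)Q\ge1.$$

The polynomial $(t+\epsilon)(t-2)$ is nonpositive on $[-\epsilon,2]$, and $\|S\|\le C\Theta$. So on $\Omega_0$ the density in Lemma 6.1 is at least $c\lambda^{-2}$ throughout $[\Lambda,2\Lambda]$.

*Step 3: probability of the peak.* Replace $G$ by $G+G_s$, where $G_s=\log(1+s\phi)$ and $s\ge0$. This increases $w$ and replaces $\mathcal C$ by $\mathcal C+\theta V$, with

$$\theta=\frac{sw_\phi}{w+sw_\phi}.$$

On $\Omega_0$, the parameter $\theta$ covers $[0,1/2]$ as $s$ ranges over a fixed interval $[0,s_0]$, and $d\theta/ds\le C$.

The Cameron–Martin norm $\|\cdot\|_{CM}$ of the Matérn field is bounded by a multiple of the $H^{\nu+n/2}(\mathbb R^n)$ norm, and $\nu+n/2<3$. Put $t=(sr^{-n})^{1/m}$, so that

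$$G_s(x)=\log\big(1+t^m\chi^m((x-x_0)/r)\big).$$

Every derivative of positive order of $u\mapsto\log(1+u^m)$ is bounded on $[0,\infty)$. Scaling therefore gives $\|\partial_tG_s\|_{CM}\le Cr^{-\nu}(1+t)^3$. The path $(G_s)_{s\le s_0}$ starts at zero and has length at most

$$\ell=Cr^{-\nu-4n/m}.$$

Let $\mathcal W(G_s)$ be the Wiener integral of $G_s$, which is centred Gaussian with variance $\|G_s\|_{CM}^2$. Integrating its derivative along the path gives $\langle\sup_s|\mathcal W(G_s)|\rangle\le\ell$. Hence the event

$$\Omega_1=\Omega_0\cap\{\sup_s|\mathcal W(G_s)|\le4\ell\}$$

has probability at least $1/2$. For every functional $\Psi\ge0$, the Cameron–Martin formula [2] gives

$$\langle\Psi(G)\rangle=\big\langle\Psi(G+G_s)\,e^{-\mathcal W(G_s)-\|G_s\|_{CM}^2/2}\big\rangle\ge e^{-4\ell-\ell^2/2}\langle\mathbf 1_{\Omega_1}\Psi(G+G_s)\rangle.$$

Take $\Psi=w\,(\mathbf 1_{\mathcal B}(\mathcal C)y,y)$ for a Borel set $\mathcal B\subset[\Lambda,2\Lambda]$, and average over $s\in[0,s_0]$. Step 2 yields

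$$\int_{\mathcal B}\lambda^2d\mu_h\ge c\,e^{-4\ell-\ell^2/2}\int_{\mathcal B}\lambda^{-2}d\lambda.$$

Since $\ell^2\le C\Lambda^{2\nu/n+8/m}$, this is the required bound for large $\Lambda$. The restriction $h\le r$ amounts to $\Lambda\le ch^{-n}$. ∎

**Theorem 6.3.** *Let $G$ be Matérn with positive variance and $\nu<n/4$. Let $g=0$ and $f\neq0$, and use (3.1) with the Kronecker factor (3.3). There is $\varepsilon_*>0$ such that, for every $k$,*

$$\liminf_{h\to0}\ \liminf_{M\to\infty}\ \liminf_{d\to\infty}\ r_k\ge\varepsilon_*.$$

*Proof.* We have $2\log^+|p|\le p^2e^{-\lambda^{\beta'}}+\lambda^{\beta'}$, and $\lambda^{\beta'-3/2}$ is integrable at infinity. Lemma 4.1 and homogeneity give $c_*>0$ with

$$\int_{\lambda_0}^\infty p^2e^{-\lambda^{\beta'}}d\lambda\ge c_*\,p(0)^2$$

for all polynomials $p$. Now restrict to the finite-dimensional space $\deg p\le k$. For small $h$, Lemma 6.2 shows that the form $\int p^2d\mu_h$ is positive definite there and at least $\frac12c_*p(0)^2$.

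Fix such an $h$. Since $\int_D\rho\le1/c_0$, we have $\|\mathcal C(\xi)\|\le C(h)$ for all $M$ and $\xi$. As $d\to\infty$, $P_d\to I$ strongly, so the moments of $\mu_d$ converge to those of $\mu$. As $M\to\infty$, martingale convergence gives $\kappa\to T^{-1}$ in $L^1$ over space and probability. Then $w$ converges in $L^1$ and $\mathcal C$ converges in probability, so the moments of $\mu$ converge to those of $\mu_h$. The constrained minima of the quadratic forms converge as well. Finally, $\|b\|_w=|b|\le C$. ∎

**Corollary 6.4.** *Fix a Matérn field with positive variance and smoothness $\nu$. Use either pair in (3.1) with the Kronecker factor (3.3). The MINRES iteration count for every positive tolerance is bounded uniformly in $d$, $M$, $h$ and the deterministic data if and only if $\nu\ge n/4$. If $\nu<n/4$, the factor (3.4) with $\tau\ge n/(4\nu)$ restores this property.*

*Proof.* Combine Theorems 5.6 and 6.3. ∎

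## 7. Conclusions

For deterministic data, the difference between mean-based and Kronecker product preconditioning observed in [12] is qualitative. At small tolerances, mean-based iteration counts are unbounded in the chaos degree. Kronecker product iteration counts for a Matérn field are bounded in all three discretization parameters exactly when $\nu\ge n/4$. This includes the field used in [12], for which $\nu=1$ and $n=2$. For rougher fields, the modified factor (3.4) restores the bound at the same cost per iteration.

Our estimates are not uniform in the variance or the correlation length, and they do not say at what degree the iteration counts level off in practice. They concern the algebraic solver only; convergence of the SG discretization is a separate question [10]. They also leave open the behaviour of the diagonal approximations to the Kronecker factor considered in [12].
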